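# Sharp Risk Bounds for Time Series Prediction with Unconstrained Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares prediction of a stationary time series by a mixture of $n$ autoregressive experts. Zeevi, Meir and Adler bounded the mean squared error of this procedure asymptotically, for fixed $n$, a compact parameter set and a regular optimum. We prove a bound for every $n$ and every sample size $N$, with no restriction on the parameters. The estimation term is of order $n\log N/N$ under uniform mixing, and is larger by at most a factor $\log^2N$ under exponential $\alpha$-mixing. A lower bound shows that the order $n\log N/N$, logarithm included, cannot be improved. We also extend the approximation rate $n^{-2r/d}$ from $W_2^r$ to every Sobolev space $W_p^r$ contained in $L_2$, including the critical one.

## 1 Introduction

The mixture of experts model (MEM) of Jordan and Jacobs [11] combines linear predictors through a softmax gate. Zeevi, Meir and Adler [23], building on [24], applied it to exponentially $\alpha$-mixing time series. For a predictor function of $d$ lags with $r$ derivatives in $L_2$, their main theorem bounds the risk of least squares by

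$$\frac{c}{n^{2r/d}}+\frac{m_n^*}{2N}+o\Big(\frac1N\Big).\tag{1}$$

The proof expands the loss around the best parameter in a compact set. Neither the growth of the effective number of parameters $m_n^*$ nor the dependence of the remainder on $n$ is specified, so (1) cannot be optimized over $n$. The expansion also fails when experts are redundant, or when the best gate is a hard threshold.

The purpose of this paper is to replace (1) by the finite-sample bound

$$C\Big(n^{-2r/d}+\tau_N\frac{n\log N}{N}\Big),$$

where $\tau_N$ is $1$ or $\log^2N$ according to the type of mixing. The gates may be arbitrarily sharp, the experts may be arbitrarily large, and the derivatives of the target need not be square integrable. In place of regularity of the model, we assume a bounded stationary density and sub-Gaussian innovations, and we clip the fitted predictor.

Recent finite-sample results [6, 9] bound the parameters and assume independent noise. Without parameter bounds, the general theory [12] gives a complexity of order $n^4$. We show that the correct estimation error is of order $n\log N/N$.

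## 2 Model Description

A MEM with $n$ experts and lag size $d$ has the predictor function

$$f_\theta(x)=\frac{\sum_{j=1}^n(a_j\cdot x+a_{j0})\,e^{w_j\cdot x+w_{j0}}}{\sum_{j=1}^ne^{w_j\cdot x+w_{j0}}},\qquad x\in\mathbb R^d,\tag{2}$$

where $\theta=(a_j,a_{j0},w_j,w_{j0})_{j\le n}$. Let $\mathcal M_n$ be the class obtained as $\theta$ ranges over all of $\mathbb R^{2n(d+1)}$. Splitting an expert in two shows that $\mathcal M_n\subset\mathcal M_{n+1}$.

We write $I^d=[0,1]^d$ and $[y]_b=\max(-b,\min(y,b))$, and denote Lebesgue measure by vol.

## 3 Main results

### 3.1 Background

Let $\{X_t\}$ be strictly stationary, with natural filtration $\mathcal F_t$, and suppose that

$$X_t=f(Z_t)+\varepsilon_t,\qquad Z_t=(X_{t-1},\dots,X_{t-d}).$$

Let $\nu$ be the law of $Z_t$. Prediction is assessed on a domain $D$, which is either $I^d$ or $\mathbb R^d$. For constants $B,\sigma,\kappa\ge1$ we assume the following.

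* **(A1)** $|f|\le B$ on $D$, and $\mathrm E[e^{s\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{s^2\sigma^2/2}$ for all real $s$.
* **(A2)** $\nu$ has a density bounded by $\kappa$.
* **(A3)** Either the process is exponentially $\alpha$-mixing, and we put $\tau_N=\log^2N$; or it is uniformly mixing with $\sum_k\sqrt{\varphi(k)}<\infty$, and we put $\tau_N=1$.

The innovations need not be independent. A nonlinear autoregression with bounded $f$ and independent Gaussian innovations satisfies all three assumptions with $\tau_N=1$, by Doeblin's condition.

### 3.2 Objectives

We observe $X_{1-d},\dots,X_N$, with $N\ge3$, and set

$$S(\theta)=\sum_{t=1}^N\big(X_t-f_\theta(Z_t)\big)^2\,\mathbf 1_D(Z_t).$$

Let $\Theta_n$ be any nonempty subset of $\mathbb R^{2n(d+1)}$. The main case is the whole space, where the infimum of $S$ need not be attained. We therefore allow any measurable $\hat\theta\in\Theta_n$ with $S(\hat\theta)\le\inf_{\Theta_n}S+1$, and define $\hat f_{n,N}=[f_{\hat\theta}]_B$. Clipping takes place only after the fit. Our objective is to bound

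$$\mathrm{MSE}[f,\hat f]=\mathrm E\|\hat f-f\|^2,\qquad\|g\|^2=\int_Dg^2\,d\nu.$$

We also consider the estimator $\hat f_N$, defined in the same way from the criterion $S(\theta)+\lambda\tau_Nn\log N$, minimized jointly over $n\le N$ and $\theta\in\Theta_n$.

### 3.3 Bounds on the Mean Squared Error and Approximation Results

We begin with approximation. The condition on $p$ below is exactly the condition for $W_p^r(I^d)\subset L_2(I^d)$. The case $p>2$ follows from $p=2$.

**Proposition 3.1** (Optimal risk bounds) *Let $r\ge1$ be an integer, $1\le p\le2$ and $1/p\le r/d+1/2$. There is $C=C(r,p,d)$ such that, for all $f\in W_p^r(I^d)$ and $n\ge1$,*

$$\inf_{g\in\mathcal M_n}\int_{I^d}(f-g)^2dx\le C\|f\|_{W_p^r}^2\,n^{-2r/d}.$$

PROOF: Take $\|f\|_{W_p^r}=1$. Bounded values of $n$ are handled by $g=0$. Extend $f$ to $\mathbb R^d$, with norm at most $C$ and support in $[-1,2]^d$. Let $\mu$ be the probability measure on this cube with density proportional to $1+|\nabla^rf|^p$.

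For any $k$, Lemma A.1 provides at most $Ck$ sites $x_i$ whose Voronoi cells $V_i$ in $I^d$ satisfy $V_i\subset G_i$ and $\mu(G_i)\le1/k$. Each $G_i$ is a ball, or a spherical shell whose radii have ratio at least 2. If such a set has outer radius $R$ and meets $I^d$, then $\mu(G_i)\ge c\min(R,1)^d$. Hence $\mathrm{vol}(G_i)\le C/k$ for all nonempty $V_i$, once $k$ exceeds a constant. When $d=1$, replace a shell by its component containing $V_i$.

The $G_i$ are John domains with a common constant. They therefore satisfy the Sobolev–Poincaré inequality [3]: if $v$ has mean zero on $G_i$, $1\le q\le q'\le2$ and $1/q-1/q'\le1/d$, then

$$\|v\|_{L_{q'}(G_i)}\le C\,\mathrm{vol}(G_i)^{1/d+1/q'-1/q}\|\nabla v\|_{L_q(G_i)}.$$

Choose a polynomial $P_i$ of degree below $r$ such that all derivatives of $f-P_i$ of order below $r$ have mean zero on $G_i$. Applying the inequality $r$ times gives

$$\|f-P_i\|_{L_2(G_i)}\le C\,\mathrm{vol}(G_i)^{r/d+1/2-1/p}\mu(G_i)^{1/p}\le Ck^{-r/d-1/2}.$$

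Thus $\sum_iP_i\mathbf 1_{V_i}$ has squared error at most $Ck^{-2r/d}$.

To reproduce this function, we combine nearly equal units, as in [18, 24], with sharp gates, as in [10]. Let $J$ be the number of multi-indices $\alpha$ with $|\alpha|<r$. Replace each coordinate $y$ in $P_i$ by $(e^{\xi y}-1)/\xi$. This gives a sum $\sum_\alpha c_{i\alpha}e^{\xi\alpha\cdot x}$ that tends to $P_i$ uniformly on $I^d$ as $\xi\to0$.

For each $(i,\alpha)$, use the constant expert $Jc_{i\alpha}$ with gate score $\beta(2x_i\cdot x-|x_i|^2)+\xi\alpha\cdot x$. As $\beta\to\infty$, the mixture converges boundedly and almost everywhere to the function given on $V_i$ by

$$J\sum_\alpha c_{i\alpha}e^{\xi\alpha\cdot x}\Big/\sum_\alpha e^{\xi\alpha\cdot x}.$$

This tends to $P_i$ as $\xi\to0$. We have used at most $CJk$ experts, so we may take $k$ proportional to $n$. ∎

The next proposition takes the place of compactness. It is proved in Appendix B.

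**Proposition 3.2** (Complexity of the unconstrained model) *For $0<\delta\le1/2$ there is a finite family $\mathcal A_n$ of Borel pairs $(g,A)$, with $g:I^d\to[-1,1]$, $A\subset I^d$ and $\mathrm{vol}(A)\le\delta$, such that:*

1. *for every $\theta\in\mathbb R^{2n(d+1)}$, some pair satisfies $|[f_\theta]_1-g|\le\delta$ everywhere on $I^d\setminus A$;*
2. *$\log|\mathcal A_n|\le Cnd^2\log(nd/\delta)$;*
3. *the pairs $(g,\mathbf 1_A)$ have at most $(knd/\delta)^{Cnd}$ distinct restrictions to any $k$ points.*

*The constant $C$ is absolute.*

Dependence enters through one consequence of known concentration inequalities.

**Lemma 3.1** *Assume (A3), and let $\psi:\mathbb R^d\to[0,1]$ be Borel, $0<\xi<1$ and $u\ge1$. With probability at least $1-2e^{-u}$,*

$$\Big|\sum_{t=1}^N\psi(Z_t)-N\nu(\psi)\Big|\le\xi N\nu(\psi)+C\tau_Nu,$$

*where $C$ depends only on $\xi$, $d$ and the mixing bounds.*

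PROOF: The process $\{Z_t\}$ inherits (A3). In the $\alpha$-mixing case, Theorem 2 of [17] bounds the probability of a deviation $x$ by $\exp\{-cx^2/(Nv^2+1+x\log^2N)\}$. Here

$$v^2=\sum_{k\in\mathbb Z}|\mathrm{Cov}(\psi(Z_0),\psi(Z_k))|\le\sum_{k\in\mathbb Z}\min\big(\nu(\psi),Ce^{-c|k|}\big)\le C\big(\nu(\psi)\log N+1/N\big).$$

In the uniformly mixing case, Samson [22] proves that $\mathrm P(|R-\mathrm ER|>x)\le2e^{-cx^2}$ for every convex 1-Lipschitz function $R$ of $N$ successive terms of a $[0,1]$-valued process. The constant depends only on $\sum\sqrt{\varphi(k)}$. Apply this to the Euclidean norm of $(\sqrt{\psi(Z_t)})_{t\le N}$. Then $\mathrm ER^2=N\nu(\psi)$ and $\mathrm{Var}\,R\le C$, so $|R-\sqrt{N\nu(\psi)}|\le C\sqrt u$ with the required probability.

In both cases the deviation is at most $C(\sqrt{N\nu(\psi)\tau_Nu}+\tau_Nu)$, which implies the claim. ∎

We can now state the main result.

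**Theorem 3.1** (Upper bounds on the estimator risk) *Assume (A1)–(A3) and let $\eta>0$. For all $n\ge1$, all $N\ge3$ and every choice of $\Theta_n$,*

$$\mathrm{MSE}[f,\hat f_{n,N}]\le(1+\eta)\inf_{\theta\in\Theta_n}\|f-f_\theta\|^2+C\tau_N\frac{n\log N}{N}.\tag{3}$$

*The constant $C$ depends only on $\eta,d,B,\sigma,\kappa$ and the mixing bounds. If $\lambda$ exceeds a constant of the same kind, then $\hat f_N$ satisfies (3) for every $n\le N$, with $C$ depending also on $\lambda$.*

*In particular, if $D=I^d$, $\Theta_n=\mathbb R^{2n(d+1)}$ and $f$ is as in Proposition 3.1, then*

$$\mathrm{MSE}[f,\hat f_{n,N}]\le C(r,p,d)\,\kappa\,\|f\|^2_{W_p^r}\,n^{-2r/d}+C\tau_N\frac{n\log N}{N}.\tag{4}$$

PROOF: The loss never exceeds $4B^2$, so we may assume $n\le N$. Define $\xi\in(0,1)$ by $(1-\xi)^{-2}=1+\eta$, and put $S_0=\sum_t\varepsilon_t^2\mathbf 1_D(Z_t)$.

*Step 1: reduction to finite families.* Let $b=B+\sigma N$. Put $D'=D$ if $D=I^d$, and $D'=[-b,b]^d$ otherwise. Let $\Omega_0$ be the event that $|\varepsilon_t|\le\sigma N$ for $1-d\le t\le N$. By (A1), both $\mathrm P(\Omega_0^c)$ and $\nu(D\setminus D')$ are at most $CN^{-2}$. On $\Omega_0$, every $t\in\{1,\dots,N\}$ with $Z_t\in D$ has $Z_t\in D'$ and $|X_t|\le b$.

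The class $\mathcal M_n$ is invariant under affine changes of $x$ and under scalar multiplication. We may therefore apply Proposition 3.2 on $D'$, with clipping level $b$ and $\delta^{-1}=Nb^2\kappa(2b)^d$. The resulting pairs satisfy

$$|g|\le b,\qquad\nu(A)\le1/N,\qquad u_n:=\log|\mathcal A_n|+3\log N\le Cn\log N.$$

For each $\theta$, one of them has $|[f_\theta]_b-g|\le1/(bN)$ on $D'\setminus A$.

*Step 2: a fixed pair.* Put $\Delta=(g-f)\mathbf 1_{D'\setminus A}$ and $\psi=\min(\Delta^2,4B^2)$. Each of the following inequalities fails with probability at most $2e^{-u_n}$:

$$\begin{aligned}
2\sum\varepsilon_t\Delta(Z_t)&\le\xi\sum\Delta(Z_t)^2+2\sigma^2u_n/\xi,\\
\sum\varepsilon_t^2\mathbf 1_A(Z_t)&\le2\sigma^2\sum\mathbf 1_A(Z_t)+4\sigma^2u_n,\\
\sum\mathbf 1_A(Z_t)&\le C\tau_Nu_n,\\
\sum\psi(Z_t)&\ge(1-\xi)N\nu(\psi)-C\tau_Nu_n.
\end{aligned}$$

Since $Z_t$ is $\mathcal F_{t-1}$-measurable, the first two follow from Markov's inequality for exponential supermartingales. The first uses (A1) with $s=\xi\Delta(Z_t)/\sigma^2$. The second uses $\mathrm E[e^{\varepsilon_t^2/(4\sigma^2)}\mid\mathcal F_{t-1}]\le\sqrt2<e^{1/2}$, obtained by integrating (A1) against a Gaussian law for $s$. The last two follow from Lemma 3.1.

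Let $\Omega$ be the part of $\Omega_0$ on which all four hold for all $n\le N$ and all pairs in $\mathcal A_n$. Then $\mathrm P(\Omega^c)\le CN^{-2}$.

*Step 3: a uniform lower bound on $S$.* Work on $\Omega$, and take any $\theta$ with its pair $(g,A)$. Clipping at $b$ does not increase any residual in $S$. So a time with $Z_t\in D'\setminus A$ contributes at least $\Delta(Z_t)^2-2\varepsilon_t\Delta(Z_t)-4/N$ to $S(\theta)-S_0$. A time with $Z_t\in A$ contributes at least $-\varepsilon_t^2$. Step 2 now gives

$$S(\theta)-S_0\ge(1-\xi)^2N\nu(\psi)-C\tau_Nu_n.$$

On $D'\setminus A$ we have $|[f_\theta]_B-f|\le\sqrt\psi+1/(bN)$. The rest of $D$ has $\nu$-measure at most $C/N$. Hence $\|[f_\theta]_B-f\|^2\le\nu(\psi)+C/N$, and

$$\frac N{1+\eta}\|[f_\theta]_B-f\|^2\le S(\theta)-S_0+C_0\tau_Nn\log N\tag{5}$$

for all $n\le N$ and all $\theta\in\mathbb R^{2n(d+1)}$.

*Step 4: expectations.* Fix $\theta\in\Theta_n$. Apply (5) to $\hat\theta$ and use $S(\hat\theta)\le S(\theta)+1$. We have $\mathrm E[S(\theta)-S_0]=N\|f_\theta-f\|^2$, $S(\theta)\ge0$ and $\mathrm ES_0^2\le CN^2$. Therefore

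$$\mathrm E[(S(\theta)-S_0)\mathbf 1_\Omega]\le N\|f_\theta-f\|^2+\mathrm E[S_0\mathbf 1_{\Omega^c}]\le N\|f_\theta-f\|^2+C.$$

The event $\Omega^c$ adds at most $CN^{-2}$ to the risk, and (3) follows.

For the penalized estimator, take $\lambda\ge C_0$. The right side of (5), at the selected model and parameter, is then at most $S(\theta)-S_0+\lambda\tau_Nn\log N+1$ for every $n\le N$ and $\theta\in\Theta_n$. The same calculation applies. Finally, (4) follows from (3), (A2) and Proposition 3.1. ∎

No estimator has a smaller order of error over $\mathcal M_n$.

**Theorem 3.2** (Lower bound on the estimator risk) *Let $3\le n\le N$. Consider the stationary autoregressions with independent standard Gaussian innovations and $f\in\mathcal M_n$, $0\le f\le1$. Every estimator $\tilde f$ satisfies*

$$\sup_f\mathrm{MSE}[f,\tilde f]\ge c(d)\,\frac{n\log(eN/n)}N.$$

PROOF: Put $k=\lfloor(n-1)/2\rfloor$, $M=16\lceil\sqrt{N/k}\rceil$ and $a^2=c_0kM\log M/N$. For small $c_0$ we have $a\le1$.

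Divide $[0,1]$ into $k$ equal blocks, each consisting of $M$ equal intervals. A word $\omega\in\{1,\dots,M\}^k$ selects one interval in each block. Let $h_\omega(x)=a$ if the first coordinate $x_1$ lies in a selected interval, and $h_\omega(x)=0$ otherwise. A Hamming ball of radius $k/4$ has at most $2^kM^{k/4}\le M^{k/2}$ words. So there is a set $W$ of at least $M^{k/2}\ge4$ words at mutual distance at least $k/4$. For distinct words in $W$,

$$\int h_\omega^2\,dx_1=a^2/M,\qquad\int(h_\omega-h_{\omega'})^2dx_1\ge a^2/(2M).$$

Each $h_\omega$ has at most $2k+1\le n$ constant pieces. Take a convex piecewise linear function of $x_1$ with the same break points. Use $\beta$ times its affine pieces as gate scores, with constant experts $0$ or $a$. As $\beta\to\infty$, the mixture tends to $h_\omega$ in $L_2(\mathbb R,dx_1)$ by dominated convergence, because its tails decay exponentially. We thus obtain $f_\omega\in\mathcal M_n$ with

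$$0\le f_\omega\le1,\qquad\int_{\mathbb R} f_\omega^2\,dx_1\le2a^2/M,\qquad\int_{I^d}(f_\omega-f_{\omega'})^2dx\ge a^2/(9M).$$

Let $P_\omega$ be the law of the data under $f_\omega$, and $P_0$ their law under $f=0$. Condition on the past before time $1-d$, and use convexity and the chain rule for relative entropy. Since $X_t$ has density at most 1,

$$\mathrm{KL}(P_\omega\|P_0)\le\tfrac12(N+d)\,\mathrm Ef_\omega(Z_1)^2\le(N+d)a^2/M\le\tfrac14\log|W|$$

for $c_0\le1/(8d+8)$. By Fano's inequality, every test of $\omega$ errs with average probability at least $1/4$.

Under each $P_\omega$, the density of $\nu$ on $I^d$ is at least $(2\pi e)^{-d/2}$. Testing by the $f_\omega$ nearest to $\tilde f$ in $L_2(I^d,dx)$ therefore shows that the maximal risk is at least $c(d)a^2/M$. This has the stated order. ∎

### 3.4 Comments

The processes in Theorem 3.2 satisfy (A1)–(A3) with $\tau_N=1$ and constants depending only on $d$. For any fixed $\gamma>0$ and $3\le n\le N^{1-\gamma}$, their minimax risk is therefore of exact order $n\log N/N$. Unconstrained least squares attains it.

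Balancing the terms in (4) gives the rate $(\tau_N\log N/N)^{2r/(2r+d)}$, which $\hat f_N$ achieves without knowledge of $r$ or $p$. For $p<2$ it is essential that the gate be fitted. A fixed gate yields a linear space of dimension at most $n(d+1)$. Testing on $2n(d+1)$ disjoint bumps shows that its worst squared approximation error on the unit ball of $W_p^r$ is at least $cn^{-2r/d+2/p-1}$. At the critical exponent this does not tend to zero.

A threshold autoregression with $n$ regimes, determined by one of the lags, is a limit of members of $\mathcal M_n$ whose gates diverge. Under (A1)–(A3), the approximation term in (3) therefore vanishes for the unconstrained estimator.

Part 3 of Proposition 3.2 also gives a bound that is linear in the number of parameters when $d$ grows. Let $(Z_t,Y_t)$ be i.i.d. in $I^d\times[-1,1]$, with input density at most $\kappa$, and put $\ell_\theta(z,y)=(y-[f_\theta]_1(z))^2$. Then, with an absolute constant,

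$$\mathrm E\sup_\theta\Big|\frac1N\sum_t\ell_\theta(Z_t,Y_t)-\mathrm E\ell_\theta\Big|\le C\sqrt{\frac{nd\log(2\kappa Nnd)}N}.$$

To see this, take $\delta=1/(2\kappa N)$ and note that $|\ell_\theta-(y-g)^2|\le4\delta+4\cdot\mathbf 1_A$. Symmetrization and the maximal inequality for finitely many Rademacher sums then apply to the classes $\{(y-g)^2\}$ and $\{\mathbf 1_A\}$.

### 3.5 Comparison

For a fixed regular pair $(f,n)$, the asymptotic term $m_n^*/(2N)$ in (1) is smaller than ours by logarithmic factors. Theorem 3.2 shows, however, that no bound $C(n)/N$ holds uniformly over well-specified models, even with three experts.

The closest result we know is that of Ghosh, Nguyen and Rinaldo [6]. They prove an oracle inequality for least squares with fixed design, independent Gaussian noise, bounded experts and precompact parameter sets. They cover more general experts and routers than (2). Their bound diverges as the parameter set grows, and their lower bound, of order $nd/N$, leaves a logarithmic gap. For the model (2), we remove the parameter bounds, treat out-of-sample risk for dependent data, and match the logarithm.

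Other rates for independent data appear in [9, 16, 21]. Kurisu, Fukami and Koike [13] obtain nearly minimax rates for penalized deep networks under $\beta$-mixing.

For unrestricted parameters, the method of Karpinski and Macintyre [12] bounds the pseudo-dimension of $\mathcal M_n$ by $O(n^4)$ at fixed $d$, without any density assumption. Even for independent data, this gives the rate exponent $2r/(2r+4d)$, where (4) gives $2r/(2r+d)$.

Adaptive piecewise polynomial approximation for $p<2$ goes back to Birman and Solomyak [2]. The use of ring-shaped regions at the critical exponent is due to Cohen, DeVore, Petrushev and Xu [5]. Proposition 3.1 shows that a single linear softmax gate achieves the same rate with $O(n)$ cells.

## 4 Discussion

We have shown that mixtures of autoregressive experts can be fitted by least squares at the optimal order of estimation error, without constraints on their parameters. They also adapt to smoothness that is unevenly distributed over the state space.

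We have not determined whether the factor $\log^2N$ is needed under $\alpha$-mixing, or whether (A2) can be removed from (3). Theorem 3.2 concerns $\mathcal M_n$, and does not show that least squares must lose a logarithm on Sobolev balls. As in [23], the cost of finding a global minimizer is not addressed.

## Appendix A: A Voronoi Partition

The construction uses quorum clustering, as in [8], and farthest-point ordering. It is related to the linear-size meshes of [19].

**Lemma A.1** *Let $\mu$ be an absolutely continuous probability measure with compact support, and let $k\ge1$. There are at most $C(d)k$ sites such that each of their Voronoi cells $V$ in $I^d$ lies in a set $G$ with $\mu(G)\le1/k$. Here $G$ is a ball, or a shell whose radii have ratio at least 2.*

PROOF: For $i=1,\dots,k$, choose a smallest closed ball $B_i$ carrying mass $1/k$ outside the preceding balls. Let $P$ consist of two opposite corners of $I^d$, together with two marked points of each $B_i$: its center and one boundary point.

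Suppose a set $G$ lies in a ball of radius $R$ and meets no $B_i$ of radius at most $R$. Then

$$\mu(G)\le1/k.\tag{6}$$

Indeed, when a radius first exceeds $R$, no mass has been removed from $G$, and every ball of radius $R$ has remaining mass below $1/k$. If no radius exceeds $R$, then $\mu(G)=0$.

Order $P$ so that each point $p_i$ is as far as possible from its predecessors, and call this distance $\lambda_i$. The $\lambda_i$ are nonincreasing. For each $i\ge2$, take as sites a $(\lambda_i/2400)$-net of the ball of radius $2400\lambda_i$ about $p_i$. This requires at most $C(d)k$ sites.

Let $s(y)$ be the distance from $y$ to its second nearest point of $P$. This function is positive and 1-Lipschitz. Call $y$ *covered* if some site is within $s(y)/30$ of it. We claim that $y$ is covered whenever two points of $P$ within $20s(y)$ of $y$ are at least $s(y)/20$ apart.

To prove this, write $s=s(y)$, and consider $p_1$ together with the $p_i$ having $\lambda_i\ge s/60$. These form an $(s/60)$-net of $P$. The two given points have distinct representatives in this net, both within $40s$ of $y$. The later representative has $s/60\le\lambda_i\le80s$, so one of its sites is within $s/30$ of $y$.

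Now let $V$ have site $x$. If every point of $V$ is covered, then $V$ lies in the ball $G$ of radius $R=s(x)/29$ about $x$. A ball $B_i$ of radius at most $R$ meeting $G$ would place two points of $P$ within $3R<s(x)$ of $x$. This is impossible, so (6) applies.

Otherwise, take an uncovered $y\in V$ and put $s=s(y)$. By the claim, the points of $P$ within $20s$ of $y$ form a set $P'$ of diameter $a$, with $0<a<s/20$. Since $s\le\sqrt d$, the set $P'$ omits one of the two corners. Choose $c\in P'$ with $|y-c|=s$, and let $R=\mathrm{dist}(c,P\setminus P')>19s$. Then $6a<s<R/8$.

If $|y'-c|=t\in[3a,R/4]$, then $2t/3\le s(y')\le4t/3$. For $t\in\{3a,6a\}$, the claim applies to $y'$ with a diametral pair of $P'$. For $t\in\{R/8,R/4\}$, it applies with $c$ and its nearest point in $P\setminus P'$. Hence a point of $V$ at any of these four distances $t$ from $c$ lies within $t/20$ of $x$.

By the triangle inequality, $V$ cannot meet both inner spheres, or both outer spheres. Since $V$ is convex and contains $y$,

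$$V\subset G=\{y':3a<|y'-c|<R/4\}.$$

A ball $B_i$ of radius at most $R/4$ meeting $G$ would have both marked points in $P'$. It would then lie within $2a$ of $c$, a contradiction. So (6) applies again. ∎

## Appendix B: Proof of Proposition 3.2

Put $m=2n$, and let $\mathcal E_n$ be the set of functions

$$E(x)=\sum_{j=1}^n(a_j\cdot x+a_{j0})e^{w_j\cdot x}.$$

On a line $x+su$, such a function is annihilated by $\prod_j(d/ds-w_j\cdot u)^2$. By Rolle's theorem, it either vanishes on the line or has at most $m-1$ zeros there.

Write $Q(x,\rho)=x+[-\rho,\rho]^d$. We use the following slicing bound. If a Borel set in $I^d$ meets every line $x+su$ in a set of $s$-measure at most $a$, then its volume is at most $a\|u\|_1$. This holds because the projection of $I^d$ along $u$ has area $\|u\|_1/\|u\|_2$.

We shall show that $E$ is nearly a single exponential around most points, on a scale independent of its coefficients and exponents. This property can then be certified from values on a grid.

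The first lemma is an elementary relative of the pointwise Remez inequality of [4].

**Lemma B.1** *Let $F\in\mathcal E_n$. Suppose that for each $k=1,\dots,m$, the set $\{|F|>\gamma\}$ occupies a fraction less than $1/(2m)$ of $Q(y,k\rho)$. Then $|F(y)|\le m\gamma$.*

PROOF: For $u$ uniform on $Q(0,\rho)$, the points $y\pm ku$ are uniform on $Q(y,k\rho)$. So some $u$ has $|F(y\pm ku)|\le\gamma$ for all $k=1,\dots,m$. Write $\prod_j(\zeta-e^{w_j\cdot u})^2=\sum_{l=0}^mc_l\zeta^l$. Then $\sum_lc_lF(y+(l-i)u)=0$ for every integer $i$. Choose $i$ to maximize $|c_i|$, and solve for $F(y)$. ∎

The next proof removes exponents one at a time, a device from Nazarov's work on Turán's lemma [20].

**Lemma B.2** *Let $F:\mathbb R\to\mathbb R$ be annihilated by $\prod_{l=1}^m(d/ds-\lambda_l)$, where $\lambda_1\le\dots\le\lambda_m$. For $K>0$, the set where $F\ne0$ and $\min_l|F'/F-\lambda_l|\ge K$ has measure at most $8m^4/K$.*

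PROOF: For an interval $J$ of indices, possibly empty, put $F_J=\prod_{l\in J}(d/ds-\lambda_l)F$. There are $m^2$ pairs $(J,J^+)$ in which $J$ is obtained from the interval $J^+$ by deleting an endpoint. For each pair let $v=F_J/F_{J^+}$. Call a point exceptional if $F_{J^+}\neq0$, $|v|\le2/K$ and $|v'|\ge1/(2m)$ there.

A nonconstant $v$ takes each value at most $m-1$ times, so $\int_{\{|v|\le2/K\}}|v'|\le4m/K$. The exceptional points of all pairs therefore have total measure at most $8m^4/K$.

Suppose a point $s$ of the set in the lemma is not exceptional. We construct intervals $J$ of sizes $0,1,\dots,m$ with the following properties:

* $F_J(s)\ne0$;
* $q=F_J'(s)/F_J(s)$ lies above the exponents preceding $J$ and below those following it;
* $q$ is at distance at least $K(1-\frac1{2m})^{|J|}\ge K/2$ from all these exponents.

Start with the empty interval, placed in the gap containing $F'(s)/F(s)$. Given $J$, let $\lambda_l$ be a remaining exponent nearest to $q$, with $l$ adjacent to $J$, and put $J^+=J\cup\{l\}$. Then $F_{J^+}(s)=(q-\lambda_l)F_J(s)\ne0$ and $|v(s)|=1/|q-\lambda_l|\le2/K$.

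The new logarithmic derivative $q^+$ satisfies $v'=v\,(q-q^+)$ at $s$. Since $s$ is not exceptional, $|q-q^+|<|q-\lambda_l|/(2m)$, which completes the inductive step. But $F_J\equiv0$ when $|J|=m$, a contradiction. ∎

When $E(x)\ne0$, define

$$F_{x,j}(y)=\frac{E(y)e^{-w_j\cdot y}}{E(x)e^{-w_j\cdot x}}-1.$$

The $j$th exponent of this function is zero. It therefore belongs to $\mathcal E_n$, and remains there when a constant is added.

**Lemma B.3** *Let $E\in\mathcal E_n$ be nonzero, $0<\epsilon<1$ and $\rho_1=\epsilon/(1536\,d^3m^9)$. For all $x\in I^d$ outside a set of volume at most $\epsilon$, we have $E(x)\ne0$, and there is a $j$ with $|F_{x,j}|\le1/(12m)$ throughout $Q(x,\rho_1)$.*

In particular, the zero set of $E$ has a tube volume bound that is polynomial in $n$ and $d$, uniformly in the exponents. See [14] for related bounds based on Khovanskii's theorem.

PROOF: Put $K=32dm^5/\epsilon$ and $\rho=1/(24Kdm^3)$, so that $\rho_1=\rho/(2dm)$. Let

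$$U_j=\{x\in\mathbb R^d:\|\nabla E(x)-E(x)w_j\|_\infty<K|E(x)|\}.$$

Suppose $E(x)\ne0$ and $x\notin\bigcup_jU_j$. For $u$ uniform on $[-1,1]^d$, each event $|u\cdot(\nabla E/E-w_j)|<K/m$ has probability at most $1/m$. So with probability at least $1/2$, none of these $n$ events occurs. For fixed $u$, Lemma B.2 and slicing bound the volume of the points of $I^d$ where none occurs by $8dm^5/K$. The zero set of $E$ is null, so Fubini's theorem gives

$$\mathrm{vol}\Big(I^d\setminus\bigcup_jU_j\Big)\le16dm^5/K=\epsilon/2.$$

The set $U_j$ is defined by the $d$ inequalities

$$\big(\partial_iE-(w_{ji}+K)E\big)\big(\partial_iE-(w_{ji}-K)E\big)<0,$$

whose factors lie in $\mathcal E_n$. Its intersection with any line thus has at most $2dm$ boundary points. Let $W(u)$ be the set of $x\in I^d$ such that, for some $j$, $x\in U_j$ but the segment $[x,x+u]$ leaves $U_j$. Slicing gives $\mathrm{vol}\,W(u)\le dm^2\|u\|_1\le d^2m^3\rho$ for $u\in Q(0,m\rho)$.

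Let $\pi_k(x)$ be the fraction of $u\in Q(0,k\rho)$ for which $x\in W(u)$. By Markov's inequality, $\max_{k\le m}\pi_k(x)<1/(4m)$ outside a set of volume at most $4d^2m^5\rho\le\epsilon/2$.

Take $x$ outside both excluded sets, and $j$ with $x\in U_j$. If $u\in Q(0,m\rho)$ and $x\notin W(u)$, integrating $\nabla\log|E|$ along the segment gives

$$|F_{x,j}(x+u)|\le e^{Kdm\rho}-1\le1/(12m^2).$$

For $y\in Q(x,\rho_1)$, at most a fraction $d\rho_1/(2\rho)=1/(4m)$ of $Q(y,k\rho)$ lies outside $Q(x,k\rho)$. So Lemma B.1 applies at $y$ with $\gamma=1/(12m^2)$. ∎

PROOF OF PROPOSITION 3.2: Apply Lemma B.3 with $\epsilon=\delta^2/4$, and set

$$L=2dm^2,\qquad M=mL+2,\qquad q=dM,\qquad h^{-1}=\lceil(M+1)/\rho_1\rceil.$$

All these numbers are bounded by an absolute power of $nd/\delta$. Partition $I^d$ by the cells $z+[0,h)^d$, where $z\in h\mathbb Z^d\cap I^d$. Let $\Lambda(z)=h\mathbb Z^d\cap Q(z,Mh)$ and $H_j(y)=E(y)e^{-w_j\cdot y}$. Say that $E$ *passes* at $z$ if, for some $j$,

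$$(2m)^{2q}\sum_{y\in\Lambda(z)}\big(H_j(y)-H_j(z)\big)^{2q}<H_j(z)^{2q}.\tag{7}$$

*Step 1: most cells pass.* Suppose the cell contains a point $x$ satisfying the conclusion of Lemma B.3. Then $\Lambda(z)\subset Q(x,\rho_1)$. For $y\in\Lambda(z)$,

$$|F_{z,j}(y)|=\frac{|F_{x,j}(y)-F_{x,j}(z)|}{|1+F_{x,j}(z)|}\le\frac1{4m}.$$

Since $|\Lambda(z)|=(2M+1)^d<4^q$, inequality (7) holds. So for nonzero $E$, the failing cells have total volume at most $\epsilon$.

*Step 2: $E$ has constant nonzero sign on a passing cell.* Inequality (7) implies that $E(z)\ne0$, and that $F=F_{z,j}$ satisfies $|F|\le\gamma:=1/(2m)$ on $\Lambda(z)$. Fix $y$ in the cell and $k\le m$, and let $x$ be uniform on $Q(y,kLh)$. Round the coordinates of $x$ down to $h\mathbb Z$, one at a time. The final point lies in $\Lambda(z)$.

If $|F(x)|>\gamma$, then at some step $i$ the value of $|F|$ passes from above $\gamma$ to at most $\gamma$. The line of this step does not depend on $x_i$. On it $F$ is nonconstant, so it equals $\pm\gamma$ at no more than $2(m-1)$ points, and $x_i$ lies at most $h$ above one of them. Consequently

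$$\mathrm P(|F(x)|>\gamma)\le d\,\frac{2(m-1)h}{2kLh}<\frac1{2m}.$$

Lemma B.1 gives $|F(y)|\le1/2$. Hence $E(y)$ has the sign of $E(z)$.

*Step 3: the pairs.* Call the multiples of $1/\lceil1/\delta\rceil$ in $[-1,1]$ *levels*. There are at most $4/\delta$ of them. For a level $c$, the sign of $f_\theta-c$ is that of

$$E_c(x)=\sum_je^{w_{j0}}(a_j\cdot x+a_{j0}-c)e^{w_j\cdot x}\in\mathcal E_n.$$

If some $E_c$ vanishes identically, assign to $\theta$ the pair $(c,\emptyset)$. Otherwise, let $A$ be the union of the cells at which some $E_c$ fails. On the cell of $z$, let $g$ be the largest level with $E_c(z)>0$, or $-1$ if there is none. Step 1 gives $\mathrm{vol}(A)\le\delta$, and Step 2 gives part 1 of the proposition.

*Step 4: counting.* As in [1, 15], exponentials at grid points are monomials in new variables. We use the $v=n(3d+2)$ variables

$$a_{ji},\quad a_{j0},\quad e^{w_{j0}},\quad e^{hw_{ji}},\quad e^{-hw_{ji}}\qquad(j\le n,\ 1\le i\le d).$$

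All the relevant grid points lie in $[-2,2]^d$. So $E_c(z)$ and both sides of (7) are polynomials in these variables, of degree at most $T=2q(2+4d/h)$. Apart from the constant pairs, the value of $(g,\mathbf 1_A)$ on a cell is determined by the signs of at most $4(n+1)/\delta$ such polynomials.

By Warren's theorem in the form given in [7], $s$ polynomials of degree at most $T$ in $v$ variables realize at most $(8eTs)^v$ sign vectors in $\{-,0,+\}^s$. Taking the cells that contain $k$ given points proves part 3. Taking all $(1+1/h)^d$ cells proves part 2. ∎
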